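\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\F}{{\bf F}}
\newcommand{\PP}{{\bf P}}

\title{Non-singular Curves with Prescribed Rational Points and the Limits of Incidence Matrices in Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
H. Chen proposed measurement matrices whose columns record the rational points of the non-singular curves in a linear system on a surface over $\F_q$. For plane curves of degree $r$ his coherence bound applies up to $r\approx q^{1/4}$. We prove two limits on extending it. First, on any non-singular, geometrically irreducible projective surface of degree $\delta$ over any finite field, every degree $r\geq K(\delta)\sqrt q$ has a non-singular hypersurface section without rational points. In the same range the rational points of a random non-singular section are within total variation distance $O_\delta(1/q)$ of a binomial random set, and for this statement the order $\sqrt q$ is optimal. Second, when $q\geq 256$ is a fourth power, the bound for plane curves is an equality at $r=q^{1/4}+1$, and the matrix has a zero column at twice this degree (three times in characteristic two). In particular the least degree $d(q)$ of a non-singular plane curve without rational points is $O(\sqrt q)$ for all $q$, and $\liminf\log_q d(q)=1/4$.
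\end{abstract}

\section{Introduction}

In compressed sensing a sparse vector ${\bf x}\in{\bf R}^N$ is recovered from ${\bf \Phi x}$, where ${\bf \Phi}$ has $n<N$ rows. The coherence $\mu_{\bf \Phi}$ is the largest value of $|\langle\phi,\phi'\rangle|/(\|\phi\|\,\|\phi'\|)$ over pairs of columns. After its columns are normalized, ${\bf \Phi}$ has the restricted isometry property (RIP) of order proportional to $1/\mu_{\bf \Phi}$. DeVore \cite{DeVore} obtained explicit matrices of small coherence from polynomials over finite fields, and Li, Gao, Ge and Zhang \cite{LG} obtained them from functions on curves.

Construction B of Chen \cite{Chen} uses curves on a surface. The rows are indexed by the rational points of the surface, the columns by the non-singular members of a linear system, and the entries record incidence. For the matrix ${\bf \Phi}_r$ of plane curves of degree $r$, the theorems of B\'ezout and Weil give
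\begin{equation}\label{chen}
\mu_{{\bf \Phi}_r}\leq\frac{r^2}{q+1-(r-1)(r-2)\sqrt q}
\end{equation}
when the denominator is positive \cite[Proposition 2.3]{Chen}. There is a similar bound on any surface \cite[Theorem 2.3]{Chen}. The denominator vanishes near $r=q^{1/4}$, although a typical curve has about $q$ points in every degree. To see how far the construction extends, one needs to know which sets occur as the rational points of a non-singular curve of degree $r$. The empty set, which gives a zero column, is the first case.

For fixed $q$ and $r\to\infty$ this is answered by Poonen's sieve \cite{Poonen}. Bucur, David, Feigon and Lal\'in \cite{BDFL} made the sieve quantitative for plane curves. They obtained the distribution of the number of points for fixed $q$, and a Gaussian limit for $r>q^{1+\epsilon}$. If singular curves are allowed, the points of the plane are exactly independent for $r\geq 2q-1$ (see \cite[Section 3]{AGY}). These arguments rest on interpolation at the points under consideration. Curves without rational points were studied in small genus by Howe, Lauter and Top \cite{HLT}. Yekhanin \cite{Yek} considered the least degree $d(q)$ of a non-singular plane curve without rational points and proved $1/4\leq\liminf\log_q d(q)\leq 1/3$, using Fermat curves over special fields. The Fermat curve of degree $q-1$ gives $d(q)<q$ in characteristic greater than $3$. We know of no earlier bound $d(q)=o(q)$ valid for all $q$.

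In this paper we treat all degrees $r\geq K\sqrt q$ on any non-singular surface, with $K$ depending only on the degree of the surface. At the bottom of this range a curve has $O(q)$ coefficients and must meet about $q^2$ conditions, so interpolation is not available. For large $q$ we count the non-singular sections whose rational points form a given set of size $o(q^2)$, provided that no curve contains too many points of the set (Theorem 2.1). It follows that in these degrees Construction B has a zero column over every finite field. It also follows that $\sqrt q$ is the order of the degree at which a random column starts to look like a vector of independent bits (Section 3). In Section 4 we show that over infinitely many fields the construction already fails in degree $O(q^{1/4})$. This closes the gap in Yekhanin's estimate.

The proof of Theorem 2.1 uses Whitney's broken circuit formula \cite{Whitney}, together with the fact that dependent points lie on a curve of small degree. Statements of the latter kind are classical (see \cite{EP}), and we prove the one we need. The sorting of singular points by degree follows Poonen. Here it must be carried out inside an event whose probability is exponentially small in $q$.

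\section{Non-singular sections with prescribed rational points}

\subsection{The main theorem}

Throughout, $X\subset\PP^m$ is a non-singular, geometrically irreducible projective surface of degree $\delta$ over $\F_q$, and $n=|X(\F_q)|$. We may assume that $X$ spans $\PP^m$, so $m\leq\delta+1$. Implied constants depend only on $\delta$. Subschemes are defined over $\F_q$ unless we say otherwise, and curves on $X$ are reduced but may be reducible.

Let $R$ be the space of restrictions to $X$ of forms of degree $r$. Let $f\in R$ be uniformly random, and let $C_f$ be its zero scheme. We count $C_0$ as singular. A set $S\subset X(\F_q)$ is {\em $\sigma$-thin} if every curve $Y\subset X$ contains at most $\sigma\deg Y$ points of $S$. Put
$$p_S=q^{-|S|}(1-1/q)^{n-|S|}.$$

{\bf Theorem 2.1.} {\em There are positive constants $\kappa,K,q_0$, depending only on $\delta$, with the following property. If $q\geq q_0$, $r\geq K\sqrt q$ and $S$ is $\kappa r$-thin, then}
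$$\Pr[\,C_f\mbox{ is non-singular and }C_f(\F_q)=S\,]=p_S\left(1+O\left(\frac1q+\frac{|S|}{q^2}\right)\right).$$

The proof occupies this section. Fix
$$\gamma=10^{-4},\quad\theta=\frac{10^{-6}}{\delta^2},\quad\rho=\frac{\theta^2}{12\delta^3},\quad\epsilon=\frac{\sqrt\rho}{8},\quad\kappa=\frac{\epsilon}{\delta},$$
and take $K$ and $q_0$ sufficiently large. For a closed subscheme $Z\subset X$, let $h(Z)$ be the codimension in $R$ of the sections vanishing on $Z$.

Since $q>\delta$, the Chow form of $X$ is non-zero at some triple of linear forms over $\F_q$. These define a finite flat map $\pi:X\to\PP^2$ of degree $\delta$, through which we view ternary forms as forms on $X$. If $\Gamma$ is the plane curve defined by a non-zero ternary form of degree $a\geq1$, write $\Gamma^*$ for its reduced preimage. We use four elementary facts.

\begin{itemize}
\item[(a)] There are at most $q^{3a^2}$ plane curves $\Gamma$ of degree $a$. Each $\Gamma^*$ has degree at most $\delta a$ and at most $2\delta aq^e$ points over $\F_{q^e}$. Also $|X(\F_{q^e})|\leq2\delta q^{2e}$.
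\item[(b)] A curve on $X$ of degree $D$ lies in $\Gamma^*$ for some $\Gamma$ of degree $D$.
\item[(c)] A curve $Y$ of degree $D\leq r$ satisfies $Dr-D^2/2\leq h(Y)\leq D(r+1)$. For the lower bound, project $Y$ birationally onto a plane curve over $\overline{\F}_q$. For the upper bound, treat each geometric component separately.
\item[(d)] We have $|S\cap\Gamma^*|\leq\epsilon ar$. If $S\neq\emptyset$, some plane curve of degree at most $2\sqrt{|S|}$ contains $\pi(S)$. Hence $|S|\leq4\epsilon^2r^2$.
\end{itemize}

\subsection{Dependent points lie on a curve of small degree}

{\bf Lemma 2.1.} {\em Let $V$ be a space of ternary forms of degree $b\geq1$ over a field, of codimension $\ell\leq b^2/2$. The greatest common divisor $G$ of $V$ has degree $a\leq2\ell/b$. Over the algebraic closure, $V$ contains $GA$ and $GB$ with $A,B$ coprime of degree $b-a\geq1$.}\\

{\bf Proof.} We have $V\neq0$ and
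$$\ell\geq{b+2\choose2}-{b-a+2\choose2}=\frac{a(2b-a+3)}2\geq\frac{a(b+3)}2.$$
This gives $a\leq2\ell/b$ and $a<b$. Take any non-zero $A\in V/G$. The multiples of each irreducible factor of $A$ form a proper subspace of $V/G$. Take $B$ outside these finitely many subspaces. $\Box$\\

An isolated closed point $P$ of a closed subscheme $Z\subset X$ is {\em free} if the sections in $R$ that vanish on $Z\setminus P$ restrict onto the local ring ${\cal O}_{Z,P}$. Let $Z^\circ$ be $Z$ with its free points removed. A section can be altered at a free point without changing it elsewhere on $Z$. Therefore $Z^\circ$ has no free points, and
\begin{equation}\label{split}
h(Z)=h(Z^\circ)+{\rm length}(Z\setminus Z^\circ),
\end{equation}
where length means dimension over $\F_q$.\\

{\bf Lemma 2.2.} {\em If $h(Z)\leq r^2/18$ and $Z^\circ\neq\emptyset$, then the support of $Z^\circ$ lies in $\Gamma^*$ for a plane curve $\Gamma$ of degree $a$ with $1\leq a\leq6h(Z^\circ)/r$.}\\

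{\bf Proof.} We may assume $Z=Z^\circ$. Let $b=\lceil r/3\rceil$, and let $V$ consist of the ternary forms of degree $b$ vanishing on $Z$. Its codimension is at most $h(Z)\leq b^2/2$, as one sees by multiplying by the $(r-b)$-th power of a general linear form over $\overline{\F}_q$. Take $G,A,B$ from Lemma 2.1. Then $G$ is defined over $\F_q$ and has degree $a\leq6h(Z)/r$. It suffices to show that a closed point $P\in Z$ with $G(P)\neq0$ would be free. This can be checked over $\overline{\F}_q$.

Let $\Omega\subset\PP^2$ be the complete intersection $A=B=0$, and let $\Omega'$ be its scheme-theoretic preimage. Near $P$ we have $Z\subset\Omega'$, so $P$ is isolated in $Z$. By the Koszul resolution, ternary forms of any degree at least $2(b-a)-2$ restrict onto ${\cal O}_\Omega$. Forms of degree $\delta-1$ on $\PP^m$ restrict onto every fibre of $\pi$, since a fibre has length $\delta$. By Nakayama's lemma they generate ${\cal O}_{\Omega'}$ over ${\cal O}_\Omega$. As $r-a-(\delta-1)\geq2(b-a)-2$, forms of degree $r-a$ restrict onto ${\cal O}_{\Omega'}$.

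Choose such a form $H$ that is arbitrarily prescribed on the part of $\Omega'$ at $P$ and zero on the rest of $\Omega'$. Locally at every point away from $P$, the form $GH$ belongs to the ideal $(GA,GB)$. So it vanishes on $Z\setminus P$. Since $G$ is a unit at $P$, the point $P$ is free. $\Box$\\

{\bf Lemma 2.3.} {\em Let $T\subset X$ be a closed subscheme with $h(T)\leq r^2/20$, and let $Z=S\cup T$. Either $Z^\circ$ is empty, or its support lies in $\Gamma^*$ with $1\leq\deg\Gamma\leq7h(T)/r$. If $T\subset Z^\circ$, then}
$$h(Z)\geq|S|+(1-7\epsilon)h(T).$$

{\bf Proof.} By (d), $h(Z)\leq r^2/18$. If $Z^\circ$ is empty, the claims follow from (\ref{split}). Otherwise take $\Gamma$ and $a$ from Lemma 2.2. Then $Z^\circ\subset T\cup(S\cap\Gamma^*)$, so $ar\leq6h(T)+6\epsilon ar$, and hence $ar\leq7h(T)$. The points of $S$ outside $\Gamma^*$ are free, and there are at least $|S|-7\epsilon h(T)$ of them. Now apply (\ref{split}). $\Box$\\

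In particular every point of $S\cup T$ is free when $h(T)<r/7$. Taking $T=\emptyset$ gives $h(S)=|S|$.

\subsection{Avoiding all other rational points}

Let $(\lambda_x)_{x\in E}$ be $M$ non-zero linear forms on a finite-dimensional $\F_q$-space $W$, with $E$ ordered. A {\em circuit} is a minimal dependent subset of $E$. A {\em broken circuit} is a circuit with its least element removed. For an integer $J\geq0$ put
$$\Sigma=\sum_U(4/q)^{|U|},\qquad\eta=2^{-J}\left(\frac{q+2}{q-1}\right)^M,$$
where $U$ runs over the non-empty unions of broken circuits with $|U|\leq J$.\\

{\bf Lemma 2.4.} {\em The proportion of vectors in $W$ at which no $\lambda_x$ vanishes is $(1-1/q)^M(1+\xi)$, where $|\xi|\leq\Sigma+\eta(2+\Sigma)$.}\\

{\bf Proof.} Let $\beta(A)=1$ if $A\subset E$ contains no broken circuit, and $\beta(A)=0$ otherwise. By inclusion and exclusion and the broken circuit theorem (\cite{Whitney}; see \cite{Bjorner} for matroids), the proportion is
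$$\sum_A(-1)^{|A|}q^{-{\rm rank}(A)}=\sum_A\beta(A)(-1/q)^{|A|}.$$
Write $\beta(A)=\sum_{U\subset A}c(U)$, where $c(U)=\sum_{A\subset U}(-1)^{|U\setminus A|}\beta(A)$. Then $c(\emptyset)=1$ and $|c(U)|\leq2^{|U|}$. If some $x\in U$ lies in no broken circuit contained in $U$, pairing $A$ with $A\cup\{x\}$ gives $c(U)=0$. So only unions of broken circuits contribute.

For every $U$ we have
\begin{align}
\sum_{A\supset U}(-1/q)^{|A|}&=(1-1/q)^M\,(-1/(q-1))^{|U|},\label{full}\\
\sum_{A\supset U,\ |A|>J}q^{-|A|}&\leq2^{-J}\sum_{A\supset U}(2/q)^{|A|}\leq(1-1/q)^M\,\eta\,(2/q)^{|U|}.\label{tail}
\end{align}
We measure errors in units of $(1-1/q)^M$. Discarding the terms with $|A|>J$ costs at most $\eta$, by (\ref{tail}) with $U=\emptyset$. In the remaining terms, expand $\beta(A)$ and sum first over $A$, for each $U$ with $|U|\leq J$. Completing these inner sums to (\ref{full}) costs at most $\eta(1+\Sigma)$. Finally $U=\emptyset$ contributes $1$, and the other sets contribute at most $\Sigma$ in absolute value, because $2/(q-1)\leq4/q$. $\Box$\\

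Let ${\cal E}$ be the event that the set of rational zeros of $f$ is $S$.\\

{\bf Proposition 2.1.} {\em We have $\Pr[{\cal E}]=p_S(1+O(1/q))$. If $T\subset X$ is a closed subscheme with $\tau=h(T)\leq\gamma r^2$, then}
\begin{equation}\label{cond}
\Pr[\,{\cal E}\mbox{ and }f|_T=0\,]\leq p_S\,q^{|S|-h(S\cup T)}\left(2+q^{\tau/8-r/200}\right).
\end{equation}

{\bf Proof.} Let $W$ be the space of sections vanishing on $S\cup T$. Let $\lambda_x$ be evaluation at a representative of $x\in E=X(\F_q)\setminus S$. If some $\lambda_x$ is zero on $W$, the left side of (\ref{cond}) is zero. This does not happen for $T=\emptyset$, because $x$ is free in $S\cup\{x\}$. So assume that all $\lambda_x$ are non-zero; in particular $E$ is disjoint from $T$. Apply Lemma 2.4 with $J=\lfloor\gamma r^2\rfloor$. Since $M\leq2\delta q^2$ and $K$ is large, $\eta\leq2^{-J}\exp(12\delta q)\leq\exp(-q)$.

Let $U$ occur in $\Sigma$. It is a union of at most $|U|$ broken circuits, so it lies in a union of circuits $U^+$ with $|U^+|\leq2|U|$. No point of $U^+$ is free in $S\cup T\cup U^+$. Lemma 2.3, applied to $T\cup U^+$, gives a plane curve $\Gamma$ of degree $a\geq1$ with $U\subset\Gamma^*$ and $ar\leq7(\tau+2|U|)$. Thus
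$$a\leq21\gamma r,\qquad|U|\geq ar/14-\tau/2.$$
Write $4/q=q^{-1/4}\cdot4q^{-3/4}$. By (a), the sets $U$ belonging to curves of degree $a$ contribute at most
$$q^{3a^2}q^{\tau/8-ar/56}(1+4q^{-3/4})^{2\delta aq}\leq q^{\tau/8-(1/56-63\gamma)ar}\exp(8\delta aq^{1/4})\leq q^{\tau/8-ar/100}.$$
Hence $\Sigma\leq2q^{\tau/8-r/100}$. Since $\Pr[f\in W]=q^{-h(S\cup T)}$, Lemma 2.4 gives (\ref{cond}). With $T=\emptyset$ it gives the first assertion. $\Box$\\

If moreover $T\subset(S\cup T)^\circ$, then (\ref{cond}), Lemma 2.3 and $\epsilon<0.01$ give
\begin{equation}\label{nonfree}
\Pr[\,{\cal E}\mbox{ and }f|_T=0\,]\leq3p_S\,q^{-0.8\,h(T)}.
\end{equation}

\subsection{Removing the singular sections}

For a closed point $P$ of degree $e$, let $2P$ be the subscheme of $X$ defined by the square of its maximal ideal. It has length $3e$, and $C_f$ is singular at $P$ exactly when $f$ vanishes on $2P$. Proposition 2.1 handles the points with $e\leq\theta r^2$. For the others we need a bound that is small even in comparison with $p_S$. Put $j=\lfloor\rho r^2\rfloor$.\\

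{\bf Lemma 2.5.} {\em The probability that $C_f$ is a reduced curve with more than $\theta r^2$ singular points over $\overline{\F}_q$ is at most $q^{-j/2}$.}\\

{\bf Proof.} We may assume that such an $f$ exists, and we work over $\overline{\F}_q$. Call distinct points $P_1,\dots,P_i$ {\em independent} if $h(2P_1\cup\dots\cup2P_i)=3i$.

{\em Step 1. Every such $C_f$ has $j$ independent singular points.} We first note that a curve of degree $D$ contains at most $D\delta r$ singular points of $C_f$. Indeed, a general projection maps $C_f$ birationally onto a reduced plane curve $F=0$ of degree $\delta r$, and maps its singular points injectively to singular points. The ideal generated by $F$ and its partial derivatives has finitely many zeros. A general form of degree $\delta r$ in this ideal therefore contains no component of the projection of the given curve, and B\'ezout's theorem applies.

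Suppose a maximal independent set of singular points has fewer than $j$ elements. Let $b=\lceil\theta r/\delta\rceil$, and let $V$ consist of the ternary forms of degree $b$ vanishing on the corresponding double points. Its codimension is at most $3j\leq b^2/2$. Every singular point is a common zero of $V$. Otherwise, multiplying a member of $V$ by forms of degree $r-b$ would show that the point can be added to the set. By Lemma 2.1, the common zeros on $X$ lie on a curve of degree at most $6\delta j/b$, apart from at most $\delta b^2$ points. So the number of singular points is at most
$$6\delta^2jr/b+\delta b^2\leq\theta r^2/2+\theta r^2/2,$$
a contradiction.

{\em Step 2. Counting.} Let $L=\dim R$. Let $I\subset\PP(R)\times X^j$ consist of the tuples $(f;P_1,\dots,P_j)$ for which the $P_i$ are independent and $f$ vanishes on every $2P_i$. This is a projective bundle over a non-empty open subset of $X^j$, so it is irreducible of dimension $L-1-j$. By Step 1 its projection to $\PP(R)$ has a non-empty finite fibre. The projection is therefore generically finite, and the closure $\Delta$ of its image has dimension $L-1-j$.

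Choose affine coordinates such that $x_1,x_2$ form a separating transcendence basis on $X$. Each other coordinate $x_l$ satisfies an equation $F_l(x_1,x_2,x_l)=0$ of degree at most $\delta$, with $\partial F_l/\partial x_l$ not identically zero on $X$. Let $X_0$ be the affine open set where none of these derivatives vanishes. After clearing denominators, singularity at a point of $X_0$ is expressed by the three equations $f=\partial f/\partial x_1=\partial f/\partial x_2=0$. They are linear in $f$ and have degree at most $r+\delta^2\leq2r$ in the point.

A general linear space $\Lambda\subset\PP(R)$ of dimension $j$ meets $\Delta$ in $\deg\Delta$ points. Over each of them the fibre of $I$ is finite, lies in $X_0^j$, and has at least $j!$ elements, obtained by permuting the $P_i$. Independence is an open condition, so these elements are isolated solutions of our $3j$ equations on $\Lambda\times X^j$. Let $H_0,H_1,\dots,H_j$ be the hyperplane classes of the factors. B\'ezout's inequality for base-point-free divisor classes \cite[Chapter 12]{Fulton} bounds the number of isolated solutions by the intersection number. Thus
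$$j!\,\deg\Delta\leq\prod_{i=1}^j(H_0+2rH_i)^3=(12\delta r^2)^j.$$
Hence $\deg\Delta\leq(36\delta r^2/j)^j\leq q^{j/2}$ for $q\geq q_0$. The affine cone over $\Delta$ has at most $q^{L-j}\deg\Delta$ points over $\F_q$, which proves the lemma. $\Box$\\

{\bf Proof of Theorem 2.1.} By Proposition 2.1, it suffices to bound the probability that ${\cal E}$ holds and $C_f$ is singular. We distinguish three cases.

{\em Case 1. The section $f$ vanishes on an $\F_q$-irreducible curve $Y$ of degree $D\leq\gamma r/2$.} This includes $f=0$. By (a) and (b) there are at most $\delta Dq^{3D^2}$ such curves of degree $D$. By (c), $Dr/2\leq h(Y)\leq\gamma r^2$. A curve has no isolated points, so (\ref{nonfree}) applies with $T=Y$. The total contribution is at most
$$3p_S\sum_{1\leq D\leq\gamma r/2}\delta Dq^{3D^2-0.4Dr}=O(p_S/q).$$

{\em Case 2. Case 1 fails, and $C_f$ is singular at a closed point $P$ of degree $e\leq\theta r^2$.} Take $T=2P$, so that $h(T)\leq3e\leq\gamma r^2$.

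If $e=1$, then $P\in S$ and $h(S\cup T)=|S|+2$ by Lemma 2.3. By (\ref{cond}) these points contribute at most $3p_S|S|q^{-2}$.

If $e\geq2$ and $P$ is free in $S\cup T$, then $h(S\cup T)=|S|+3e$. By (a) and (\ref{cond}) these points contribute at most
$$p_S\sum_{e\geq2}2\delta q^{2e}\cdot q^{-3e}\cdot3q^{3e/8}=O(p_S/q).$$

Suppose that $P$ is not free. By Lemma 2.3, $e\geq r/21$ and $P\in\Gamma^*$ for a plane curve of degree $a=\lfloor21e/r\rfloor$. Since $a^2\leq441\theta e$, the number of such points of degree $e$ is at most $2\delta aq^{3a^2+e}\leq q^{1.1e}$.

We claim that $h(2P)\geq1.99e$ for each such $P$ that occurs in this case. Let $Y$ be an $\F_q$-irreducible component of $\Gamma^*$ through $P$. Its degree satisfies $D\leq\delta a\leq\gamma r/2$, so $f$ does not vanish on $Y$. The geometric components of $Y$, say $t$ of them, are conjugate. Each has degree $D/t$ and contains the same number $e'\geq e/t$ of geometric points of $P$. On the normalization of each component, $f$ gives a non-zero section of a line bundle of degree $Dr/t$ with $e'$ double zeros. So $2e'\leq Dr/t$, and the sections with these double zeros form a space of dimension at most $Dr/t-2e'+1$. The restrictions to $Y$ of the sections vanishing on $2P$ therefore have dimension at most $Dr-2e+D$. By (c),
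$$h(2P)\geq h(Y)-(Dr-2e+D)\geq2e-2D^2\geq(2-882\delta^2\theta)e\geq1.99e.$$
By (\ref{nonfree}), these points contribute at most $3p_S\sum_{e\geq r/21}q^{1.1e-1.5e}=O(p_S/q)$.

{\em Case 3. The section is singular and the first two cases fail.} Every singular closed point then has degree greater than $\theta r^2$. An irreducible curve in the singular locus would meet a coordinate hyperplane in a closed point of degree at most $\delta r\leq\theta r^2$. So the singular locus is finite, $C_f$ is reduced, and Lemma 2.5 applies. By (d) and the choice of constants,
\begin{equation}\label{ps}
p_S\geq q^{-4\epsilon^2r^2}\exp(-4\delta q)\geq q^{-j/4}.
\end{equation}
This case therefore contributes at most $q^{-j/2}\leq q^{-j/4}p_S=O(p_S/q)$. $\Box$

\section{Construction B in large degrees}

Let ${\bf \Phi}_{X,r}$ be the incidence matrix between $X(\F_q)$ and the non-singular curves $C_f$. Its columns are among those of Chen's matrix for $r$ times the hyperplane class. For the plane it is ${\bf \Phi}_r$. In this section we enlarge $K$ when necessary, still in terms of $\delta$ only.\\

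{\bf Theorem 3.1.} {\em For every prime power $q$ and every $r\geq K\sqrt q$, the surface $X$ has a non-singular section $C_f$ without rational points. Thus ${\bf \Phi}_{X,r}$ has a zero column. For $X=\PP^2$ there is an absolute constant $c>0$ such that, for these $q$ and $r$, every integer $t$ with $0\leq t\leq c\min(r,q)^2$ is the number of rational points of a non-singular curve of degree $r$.}\\

{\bf Proof.} For large $q$, apply Theorem 2.1 with $S=\emptyset$. Over the finitely many remaining fields there are finitely many surfaces of degree $\delta$ in spaces $\PP^m$ with $m\leq\delta+1$. For each of them, the forms that vanish at no rational point of $X$ and cut out a non-singular curve have positive limiting density as $r\to\infty$ \cite[Theorem 1.2]{Poonen}. Enlarging $K$ covers these cases.

In the plane, take $A\subset\F_q$ with $|A|=\lceil\sqrt t\,\rceil$, and take $S\subset A\times A$ with $|S|=t$. A curve of degree $D$ contains at most $D|A|$ points of $A\times A$. For small $c$, the set $S$ is therefore $\kappa r$-thin, and for large $q$ the relative error in Theorem 2.1 is less than $1$. After decreasing $c$, only $t=0$ occurs for the remaining $q$. $\Box$\\

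Let ${\bf S}$ be the binomial random subset of $X(\F_q)$ that contains each point independently with probability $1/q$. Then $\Pr[{\bf S}=S]=p_S$.\\

{\bf Theorem 3.2.} {\em 1) If $r\geq K\sqrt q$, the support of a uniformly random column of ${\bf \Phi}_{X,r}$ is within total variation distance $O(1/q)$ of ${\bf S}$.

2) If $1\leq r\leq\sqrt{q/(12\delta)}$, then with probability $1-O(1/q)$ the set ${\bf S}$ is not the support of any column.}\\

{\bf Proof.} We may assume that $q$ is large. The Lang--Weil estimate \cite{LW} gives $n=q^2+O(q^{3/2})$. By Chebyshev's inequality, $q/2\leq|{\bf S}|\leq2q$ with probability $1-O(1/q)$.

1) Call $S$ {\em good} if $q/2\leq|S|\leq2q$ and $S$ is $\kappa r$-thin. Suppose that $|{\bf S}|\leq2q$ and ${\bf S}$ is not thin. By (b), there is a plane curve $\Gamma$ of some degree $D$ such that $\Gamma^*$ contains at least $u=\lceil\kappa rD\rceil$ points of ${\bf S}$. Here $D\leq2q/(\kappa r)\leq\kappa r/24$ when $K$ is large. For a given $\Gamma$ this has probability at most
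$${2\delta Dq\choose u}q^{-u}\leq\left(\frac{6\delta}{\kappa r}\right)^u\leq q^{-\kappa rD/4}.$$
There are at most $q^{3D^2}\leq q^{\kappa rD/8}$ choices of $\Gamma$. So ${\bf S}$ is good with probability $1-O(1/q)$.

By Theorem 2.1, a random column has a given good support $S$ with probability at least $p_S(1-O(1/q))$, since conditioning on non-singularity only increases the probability. Summing over the good sets proves 1).

2) Restricting repeatedly to a hyperplane section gives $\dim R\leq\sum_{i=0}^r(\delta i+1)\leq3\delta r^2\leq q/4$. So there are at most $q^{q/4}$ columns. Each set with at least $q/2$ points has $p_S\leq q^{-q/2}$, and 2) follows. $\Box$\\

Discarding the degenerate columns does not repair the construction.\\

{\bf Corollary 3.1.} {\em Let $q$ be large in terms of $\delta$, and let $r\geq K\sqrt q$. All but a fraction $O(1/q)$ of the columns of ${\bf \Phi}_{X,r}$ occur more than once. After zero columns and repetitions are removed, the coherence is still at least $1-2/q$.}\\

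{\bf Proof.} A good set $S$ is the support of at least $p_S|R|/(2q)$ columns. This number is at least $2$, by (\ref{ps}) and $\dim R\geq r^2/2$. By the preceding proof, all but a fraction $O(1/q)$ of the columns have good support. For $x\in S$ the set $S\setminus\{x\}$ is thin too, so it is also a support. The normalized inner product of the two columns is $\sqrt{1-1/|S|}\geq1-2/q$. $\Box$

\section{Examples}

In this section $q=s^4$ for a prime power $s$.\\

{\bf 4.1. Hermitian curves.} Let ${\cal H}$ be the curve $x^{s+1}+y^{s+1}+z^{s+1}=0$. It has genus $s(s-1)/2$ and $s^3+1$ points over $\F_{s^2}$, so all its Frobenius eigenvalues over $\F_{s^2}$ equal $-s$. It follows that $|{\cal H}(\F_q)|=s^4+1-s(s-1)s^2=s^3+1$. This gives the classical fact
\begin{equation}\label{herm}
{\cal H}(\F_q)={\cal H}(\F_{s^2}).
\end{equation}
The degree $s+1$ is the largest for which the denominator in (\ref{chen}) is positive.\\

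{\bf Proposition 4.1.} {\em If $s\geq4$ and $r=s+1$, then (\ref{chen}) is an equality.}\\

{\bf Proof.} Choose distinct $a,b,c\in\F_s^*$. The curve $ax^{s+1}+by^{s+1}+cz^{s+1}=0$ is isomorphic to ${\cal H}$ over $\F_{s^2}$, because the norm map onto $\F_s$ is surjective. It meets ${\cal H}$ where
$$(x^{s+1}:y^{s+1}:z^{s+1})=(c-b:a-c:b-a).$$
These are $(s+1)^2$ points, all defined over $\F_{s^2}$. The normalized inner product of the two columns is $(s+1)^2/(s^3+1)$, which is the right side of (\ref{chen}). $\Box$\\

{\bf 4.2. Covers without rational points.} Let $\nu=2$ if $s$ is odd and $\nu=3$ if $s$ is even. In both cases $\nu$ divides $s^2-1$. Let $g$ generate $\F_q^*$. Take $\omega\in\F_q\setminus\F_{s^2}$ and put $\bar\omega=\omega^{s^2}$.\\

{\bf Proposition 4.2.} {\em The plane curve
$$(\bar\omega U^\nu-\omega gV^\nu)^{s+1}+(U^\nu-gV^\nu)^{s+1}+W^{\nu(s+1)}=0$$
is non-singular and has no point over $\F_q$. Thus ${\bf \Phi}_r$ has a zero column for $r=\nu(q^{1/4}+1)$.}\\

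{\bf Proof.} Put $x=\bar\omega U^\nu-\omega gV^\nu$ and $y=U^\nu-gV^\nu$. The equation is $W^r+B(U,V)=0$, where
$$B=\prod_{\zeta^{s+1}=-1}\left((\bar\omega-\zeta)U^\nu-(\omega-\zeta)gV^\nu\right).$$
Every $\zeta$ lies in $\F_{s^2}$, so the ratios $(\omega-\zeta)/(\bar\omega-\zeta)$ are finite, non-zero and distinct. The characteristic divides neither $\nu$ nor $r$. Hence $B$ has no repeated factor, and the curve is non-singular.

A rational point would have $(U,V)\neq(0,0)$, and hence $(x,y)\neq(0,0)$. It would give the point $(x:y:W^\nu)$ of ${\cal H}(\F_q)$. By (\ref{herm}), $(x,y)$ is proportional to a vector $(x_0,y_0)$ over $\F_{s^2}$. Then $w=x_0-\omega y_0$ is non-zero. Since
$$x-\omega y=(\bar\omega-\omega)U^\nu,\qquad x-\bar\omega y=(\bar\omega-\omega)gV^\nu,$$
we obtain $g(V/U)^\nu=w^{s^2-1}$. So $g$ is a $\nu$-th power in $\F_q^*$, a contradiction. $\Box$

\section{Asymptotic bound}

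{\bf Theorem 5.1.} {\em There is an absolute constant $K$ such that $q^{1/4}<d(q)\leq K\sqrt q$ for every prime power $q$. For every prime power $s$ we have $s+2\leq d(s^4)\leq\nu(s+1)$, where $\nu=2$ for odd $s$ and $\nu=3$ for even $s$. In particular}
$$\liminf_{q\to\infty}\log_qd(q)=\frac14,\qquad\limsup_{q\to\infty}\log_qd(q)\leq\frac12.$$

{\bf Proof.} By Weil's bound, a non-singular plane curve of degree at most $q^{1/4}+1$ has a rational point. The upper bounds come from Theorem 3.1 and Proposition 4.2. $\Box$

\section{Summary}

The coherence bound (\ref{chen}) is attained over infinitely many fields, and no bound valid for all $q$ can extend its range of degrees by more than a constant factor. On a surface of fixed degree, Construction B has a zero column over every finite field once $r\geq K\sqrt q$, and $\sqrt q$ is the exact order of the degree at which a random column becomes close to a binomial random vector. Our constants depend on the degree of the surface, so we draw no conclusion for the Fermat surfaces of \cite[Section 3]{Chen}, whose degree grows with $q$. For prime $q$, the order of $d(q)$ between $q^{1/4}$ and $q^{1/2}$ remains undetermined.

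\end{document}
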